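# Which Dispatch Time Models Are Interval-Solvable in Multi-Vehicle Submodular Dispatching?

Claude

*Autonomous unpublished manuscript*

Warehouses and delivery fleets commonly batch orders in their sequence of arrival. We ask when this practice minimizes the makespan for identical vehicles with monotone submodular dispatch times. Erazo and Toriello (2024) show that batches of consecutive orders suffice for maximum, cardinality-based and modular dispatch times. We enlarge this class and prove the converse for models in which orders have types and types may repeat. Consecutive batches are optimal for all release times and fleet sizes exactly when the types form ordered tiers, only the highest tier in a batch affects its duration, and each tier is cardinality-based, except that the lowest may be modular up to a cap. Without repeated types, we characterize the strictly increasing functions on five or more orders that have the same property. Finally, we show that with $m$ vehicles the worst-case ratio between the best consecutive batching and the optimum is exactly $m+1/(1+m+\dots+m^{m-1})$.

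*Key words:* submodular; machine scheduling; same-day delivery; consecutive batches

## 1. Introduction

A same-day delivery depot receives orders while its vehicles are already on the road. Holding an order allows a more efficient trip, but uses up part of the working day. Order picking and batch production involve the same trade-off.

A simple operating practice is to cut the arrival sequence into consecutive pieces and dispatch each piece as a batch. It also helps in optimization, because it leaves quadratically many candidate batches instead of exponentially many. A planner therefore wants to know which dispatch times make the practice optimal, and how much it can cost otherwise.

### 1.1. Problem Definition and Applications

In the Multi-Vehicle Submodular Dispatching Problem (MSMD) of Erazo and Toriello (2024), orders have release times, a batch $S$ occupies a vehicle for $f(S)$ time units, and the objective is the makespan. An *interval solution* uses only batches of consecutive orders, and $f$ is *interval-solvable* if such a solution is always optimal. Theorem 5 of that paper proves interval-solvability for three kinds of functions, where $\tau_0\ge0$, $\tau_i>0$, and $g$ is concave and non-decreasing with $g(0)=0$:

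- $f(S)=\tau_0+\max_{i\in S}\tau_i$, which describes parallel batching;
- $f(S)=\tau_0+g(|S|)$, which describes average routing times;
- $f(S)=\sum_{i\in S}\tau_i$, which describes serial processing.

Each formula computes a duration from the attributes, or *types*, of the orders, and applies to any number of orders of each type. We call such a formula a *dispatch time model*. Family setups and routing on a tree are further examples.

### 1.2. Contributions and Organization

Our contributions are as follows.

1. We characterize the interval-solvable monotone submodular models (Theorem 1). The resulting class strictly contains the three above, and every model outside it fails on an instance with at most two vehicles. Sufficiency also holds for heterogeneous vehicles that share a tier structure.
2. We characterize interval-solvability for a single strictly increasing submodular function on $n\ge5$ orders, with no repetition of types (Theorem 2). One exceptional family appears.
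3. We determine the worst-case ratio of interval solutions for every number of identical vehicles (Theorem 3). It is $7/3$ for two vehicles and $40/13$ for three.

Section 2 reviews related work, and Section 3 gives definitions and two lemmas. Section 4 contains the characterizations, Section 5 the worst-case analysis, and Section 6 our conclusions. The longer proofs are in the appendices.

## 2. Literature Review

### 2.1. Same-Day Delivery

Stroh, Erera, and Toriello (2022) use concave functions of batch size for the tactical design of delivery systems. Erazo and Toriello (2025) treat one vehicle with subadditive dispatch times and study when first-in first-out (FIFO) solutions are optimal.

The closest work to ours is Erazo and Toriello (2024), whose conditions for several vehicles are sufficient only. We adapt their idea of refilling batches in arrival order while preserving cardinalities. We are not aware of an earlier converse, or of an exact ratio for $m\ge2$.

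### 2.2. Machine Scheduling

Optimal consecutive batches underlie dynamic programs for batching machines; see Brucker et al. (1998) and the survey of Fowler and Mönch (2022). Kramer, Iori, and Lacomme (2021) study identical machines with family setups. Our worst-case instances use this kind of setup.

### 2.3. Consecutive Partitions

Chakravarty, Orlin, and Rothblum (1985) and Anily and Federgruen (1991) give conditions under which a partitioning problem has a consecutive optimum. There, items are sorted by an attribute that determines their cost. In MSMD, release times impose the sequence independently of $f$. Lu, Ren, and Liu (2026) obtain consecutive optimal batches for subadditive costs under a different objective, service cost plus maximum delay per batch.

## 3. Model Formulation and Preliminaries

An instance has $m$ identical vehicles and a sequence of orders $N=\{1,\dots,n\}$ with release times $0\le r_1\le\dots\le r_n$. The function $f$ is monotone and submodular, with $f(\varnothing)=0$. A solution partitions $N$ into batches and gives each batch a vehicle and a departure time. A batch cannot depart before its orders are released, or before its vehicle returns from the previous dispatch.

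Let $z^*$ be the minimum makespan, and let $z^{\rm int}$ be the minimum when every batch is an interval $[i,j]=\{i,\dots,j\}$. A function on a fixed set is *interval-solvable* if $z^{\rm int}=z^*$ for every $m$, every arrangement of the set in a sequence, and all non-decreasing release times. Ties are harmless: adding $i\varepsilon$ to $r_i$ changes each value by at most $n\varepsilon$, so our counterexamples persist with distinct release times.

We write $S+a$ for $S\cup\{a\}$, and set
$$f(a\mid S)=f(S+a)-f(S),\qquad \tau_a=f(\{a\}),\qquad \tau(S)=\sum_{a\in S}\tau_a .$$

A *model* on a possibly infinite type set $\mathcal A$ is a function $F$ on finite multisets of types, with $F(\varnothing)=0$ and
$$0\le F(a\mid Y)\le F(a\mid X)\qquad\text{whenever } X\subseteq Y .$$
For multisets, $+$ adds copies, and $ka$ denotes $k$ copies of $a$. Any finite sequence of types defines a function $f$ by applying $F$ to the types in a batch. The model is *interval-solvable* if all these functions are.

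We use two facts without comment. By subadditivity, a vehicle that serves $S$, in any number of batches, works for at least $f(S)$. In an interval solution, two orders can share a batch only if it contains every order between them.

**LEMMA 1 (Exchange).** *Let $a,b$ be distinct orders outside a set $Y$. Suppose $z^{\rm int}=z^*$ for all single-vehicle instances on $Y+a+b$ with at most two release times. If $f(b\mid Y)<f(b\mid a)$ and $f(a\mid Y+b)>0$, then $\tau_a=\tau_b$ and $f(Y+a)=f(Y+b)$.*

*Proof:* The first inequality implies $Y\ne\varnothing$. Release $b,a$, in this sequence, at time $0$, and release $Y$ at time $\tau_a$. Dispatching $a$ and then $Y+b$ gives makespan $T=\tau_a+f(Y+b)$.

Take an interval solution with makespan at most $T$. Let $E$ be the set of orders dispatched before the first batch that meets $Y$.

- If $E=\varnothing$, the makespan is at least $\tau_a+f(Y+a+b)>T$.
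- If $E=\{a,b\}$, it is at least $f(a+b)+f(Y)=\tau_a+f(b\mid a)+f(Y)>T$.
- If $E=\{a\}$, then $b$ is also a singleton. The makespan is at least $\tau_a+\tau_b+f(Y)\ge f(a+b)+f(Y)>T$.

Hence $E=\{b\}$ and $\max\{\tau_a,\tau_b\}+f(Y+a)\le T$. Equivalently,
$$f(b\mid Y)-f(a\mid Y)\ge\max\{0,\tau_b-\tau_a\}.\tag{1}$$
It follows that
$$f(a\mid Y)<f(b\mid a)-\tau_b+\tau_a=f(a\mid b),\qquad f(b\mid Y+a)\ge f(a\mid Y+b)>0 .$$
So the hypotheses also hold with $a$ and $b$ exchanged. Inequality (1) and its exchanged version together give both equalities. ■

**LEMMA 2 (Blocking).** *Let $T=r_b+\tau_b$. Suppose every order $i\ne b$ has $\tau_i>0$ and $r_i+\tau_i>r_b$, and satisfies $r_i>r_b$ or $f(i+b)>\tau_b$. In any solution with makespan at most $T$, the vehicle serving $b$ serves no other order.*

*Proof:* The batch of $b$ must depart at $r_b$ and last exactly $\tau_b$, so it is a singleton. No other order can be completed by $r_b$ or dispatched at $T$. ■

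## 4. Interval-Solvable Functions

### 4.1. Tiered Models

A model $F$ is *tiered* if $\mathcal A$ can be partitioned into linearly ordered *tiers* with two properties.

- **(T1)** For non-empty $X$, we have $F(X)=F(X_U)$, where $U$ is the highest tier that $X$ meets and $X_U$ is the part of $X$ in $U$.
- **(T2)** Each tier $U$ is a *cardinality tier*: $F(X)=g_U(|X|)$ for all $X$ over $U$. As the only exception, the lowest tier, if one exists, may instead be a *capped tier*: $F(X)=\min\{c,\tau(X)\}$ for all $X$ over it, with $c\in[0,\infty]$.

**THEOREM 1.** *For a monotone submodular model $F$, the following are equivalent:*

1. *$F$ is interval-solvable.*
2. *$z^{\rm int}=z^*$ on all instances with at most two vehicles and at most three distinct release times.*
3. *$F$ is tiered.*

Statement 1 clearly implies 2. Appendix A proves that 2 implies 3, and Proposition 2 below proves that 3 implies 1. We first identify the admissible parameters, which makes the classification explicit.

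**PROPOSITION 1.** *Choose ordered tiers, concave non-decreasing functions $g_U$ with $g_U(0)=0$ and, for a capped lowest tier, values $0\le\tau_a\le c$. The function defined by (T1) and (T2) is monotone and submodular if and only if*
$$F(X)\le 2g_V(1)-g_V(2)\tag{2}$$
*whenever $X$ is a multiset over a tier below $V$.*

*Proof:* For $a\in V$, condition (2) says $F(a\mid X)\ge F(a\mid X+a)$, so it is necessary.

Conversely, assume (2) and let $a$ belong to a cardinality tier $V$. There are three regimes for $F(a\mid X)$.

- While $X$ contains only lower types, it equals $g_V(1)-F(X)\ge g_V(2)-g_V(1)$.
- When $V$ is the highest tier in $X$, it equals $g_V(|X_V|+1)-g_V(|X_V|)$.
- Once $X$ meets a higher tier, it is zero.

For a capped lowest tier, the marginal is that of $\min\{c,\tau(\cdot)\}$ until a higher tier appears, and zero afterward. All marginals are non-negative, so $F$ is monotone. The formulas then show that marginals do not increase as $X$ grows. ■

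The three previously known classes are tiered. The maximum has one constant tier for each value of $\tau_i$. A function of cardinality has one tier, and a modular function has one capped tier with $c=\infty$. The following models are also covered.

- **Capped serial processing.** Here $F(X)=\min\{c,\tau(X)\}$. A picker either fetches items individually or makes a complete sweep in time $c$.
- **Successive zones.** Here $F(X)=d_U+h_U(|X_U|)$, where $U$ is the farthest zone visited and $d_U\ge0$. Each $h_U$ is concave and non-decreasing with $h_U(0)=0$, and $d_U+\sup h_U\le d_V$ whenever $V$ lies beyond $U$. The nearest zone may instead use capped serial processing, subject to (2).

### 4.2. Constructing Interval Solutions

**PROPOSITION 2.** *Let each vehicle have its own tiered model. Suppose the models have the same ordered tiers, and each tier is of the same kind for all vehicles. Then any solution can be converted into an interval solution in which each dispatch lies within the time slot of an original dispatch of the same vehicle.*

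*Proof:* We use induction on the number of tiers represented among the orders. Let $H$ be the set of orders in the highest one.

Suppose this is a cardinality tier. List the batches meeting $H$ by departure time, $s_1\le\dots\le s_h$, and let the $j$-th contain $n_j$ orders of $H$. Put $e_0=0$. For $1\le j<h$, let $e_j$ be the $(n_1+\dots+n_j)$-th order of $H$, and let $e_h$ be the last order released by $s_h$.

Replace the $j$-th batch by $[e_{j-1}+1,e_j]$. It still contains $n_j$ orders of $H$, so its duration is unchanged. Its orders are released by $s_j$. For $j=h$ this holds by definition. For $j<h$ it holds because the first $j$ original batches contain $n_1+\dots+n_j$ orders of $H$, all released by $s_j$.

Every order after $e_h$ is released after $s_h$, so it belongs to one of the other batches. Delete $[1,e_h]$ from those batches and apply the induction hypothesis to what remains.

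Now suppose the tier is capped, so that $H=N$. If some dispatch lasts as long as its vehicle's cap, choose one with the latest departure $s$. Replace its batch by all orders released by $s$, and delete these orders from the other batches. The other batches that remain non-empty depart after $s$, so their durations were below the cap and hence additive. Split each into successive singletons within its slot. If no dispatch reaches its cap, split every batch in this way. ■

### 4.3. Consequences for Applications

**COROLLARY 1.**

*(a) A model whose marginals are all positive is interval-solvable if and only if it is modular or depends only on cardinality.*

*(b) A model with $F(2a)=F(a)$ for all $a$ is interval-solvable if and only if $F(X)=\max_{a\in X}\tau_a$.*

*(c) Let the types be all positive reals, and let $F(X)=g(\sum_{x\in X}x)$, with $g$ concave, non-decreasing and $g(0)=0$. Then $F$ is interval-solvable if and only if $g$ is constant on $(0,\infty)$ or $g(x)=\min\{c,\lambda x\}$ for some $c\in(0,\infty]$ and $\lambda\in(0,\infty)$.*

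*Proof:* All the listed models are tiered, so we only need necessity.

(a) Positive marginals allow only one tier and exclude a finite cap.

(b) Every cardinality tier is constant on non-empty multisets, and a capped tier has $\tau_a\in\{0,c\}$. So $F(X)$ equals some $\tau_a$ with $a\in X$, which by monotonicity is the largest.

(c) If $g$ is not constant on $(0,\infty)$, it is strictly increasing on some $(0,2\varepsilon]$. By (T1), all types in $(0,\varepsilon]$ share a tier. This tier is capped, since their singleton values differ. Thus $g(x)=\min\{c,kg(x/k)\}$ for all large $k$. Letting $k\to\infty$ gives $g(x)=\min\{c,\lambda x\}$ with $\lambda=\lim_{u\downarrow0}g(u)/u$. This limit is finite because $g$ is not constant. ■

Part (a) settles family setups with positive processing times. Part (b) settles routing on a tree with positive edge lengths and no service times. That model is interval-solvable exactly when all customer locations lie on one path starting at the depot.

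### 4.4. Functions on a Fixed Order Set

The converse in Theorem 1 uses several orders of the same type. For strictly increasing functions we can dispense with this, at the price of one exceptional family.

**THEOREM 2.** *Let $f$ be submodular on a set $N$ of $n\ge5$ orders, with $f(\varnothing)=0$ and $f(S)<f(S')$ whenever $S\subsetneq S'$. Then $f$ is interval-solvable if and only if one of the following holds:*

1. *$f(S)$ depends only on $|S|$.*
2. *$f(S)=\tau(S)$ for all $S\ne N$.*
3. *There are $\sigma,w>0$ and an order $b$ with $\tau_b\ge(n-1)(\sigma+w)$ such that, for all non-empty $S\ne N$,*
$$f(S)=\begin{cases}\sigma+w|S|,& b\notin S,\\ \tau_b+w(|S|-1),& b\in S.\end{cases}$$

The proof is in Appendix B. In the third family, all orders but one are identical. The remaining order takes at least as long as all the others dispatched individually.

## 5. Worst-Case Performance of Interval Solutions

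We now measure the loss for arbitrary dispatch times. Define
$$\delta_m=\frac1{1+m+\dots+m^{m-1}},\qquad LB=\max_{i\in N}\Big\{r_i+\frac{f([i,n])}m\Big\}.$$
The quantity $LB$ is a slightly weaker form of the lower bound in Proposition 5 of Erazo and Toriello (2024).

**THEOREM 3.** *For $m$ identical vehicles and any monotone subadditive $f$ with $f(\varnothing)=0$,*
$$LB\le z^*\le z^{\rm int}\le(m+\delta_m)LB .$$
*An interval solution meeting the upper bound can be found with $n$ evaluations of $f$. For every $m$, the supremum of $z^{\rm int}/z^*$ equals $m+\delta_m$, even when $f(S)$ is the number of families that $S$ meets in a partition of $N$.*

The proof is in Appendix C. For $m=1$, the upper bound is the familiar factor two obtained by waiting for the last order.

The theorem also bounds the integrality gap of formulations (1) and (2) of Erazo and Toriello (2024). They prove that the two linear relaxations have the same value (their Theorem 1), and that the gap can approach $m$ (their Proposition 13).

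**COROLLARY 2.** *For identical vehicles and monotone submodular $f$, the integrality gap of these formulations is at most $m+\delta_m$.*

*Proof:* The relaxation of their formulation (1) has variables $x_{S,k}\ge0$ with $\sum_k\sum_{S\ni j}x_{S,k}=1$ for each order $j$. Its timing constraints imply, for all $i$ and $k$,
$$z\ge r_i+\sum_{S:\max S\ge i}f(S)x_{S,k}.$$
For $j\ge i$, let $y_j=f(j\mid[i,j-1])$. Submodularity and monotonicity give $f(S)\ge\sum_{j\in S,\,j\ge i}y_j$. Averaging over $k$ yields
$$z\ge r_i+\frac1m\sum_{j\ge i}y_j=r_i+\frac{f([i,n])}m .$$
Hence $z\ge LB$, and Theorem 3 applies. ■

## 6. Conclusions

We replaced a list of sufficient conditions for interval-solvability by a characterization of all monotone submodular models with repeatable types. We also characterized the strictly increasing functions on a fixed set of at least five orders, and found the exact worst-case cost of consecutive batching.

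Some questions remain open. We do not classify functions on a fixed set when marginals may vanish. Nor do we classify the models that are interval-solvable for one prescribed fleet size. Necessary conditions for subadditive models and for capacitated vehicles are further natural targets.

## Appendix A: Necessity in Theorem 1

Assume statement 2 of Theorem 1. Then Lemma 1 applies to any types $a,b$ and any multiset $Y$. Each test instance below has two vehicles. We exhibit a solution with makespan $T$ and examine an interval solution with makespan at most $T$, which must exist by assumption.

### A.1. Constructing the Tiers

Let $Z(Y)=\{a:F(a\mid Y)=0\}$. We claim that
$$b\in Z(Y),\ a\notin Z(Y)\quad\Longrightarrow\quad F(b\mid a)=0.\tag{3}$$
Indeed, $F(Y+b)=F(Y)$ gives $F(a\mid Y+b)\ge F(a\mid Y)>0$. If $F(b\mid a)>0$, Lemma 1 yields $F(a\mid Y)=F(b\mid Y)=0$, a contradiction.

The sets $Z(Y)$ form a chain. Otherwise, take $b\in Z(Y)\setminus Z(Y')$ and $a\in Z(Y')\setminus Z(Y)$. By (3) and submodularity,
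$$F(Y'+b)\le F(Y'+a+b)=F(Y'+a)=F(Y'),$$
contrary to $b\notin Z(Y')$.

Put two types in the same class if they belong to the same sets $Z(Y)$. Place the class of $b$ below that of $a$ if some $Z(Y)$ contains $b$ but not $a$. The chain property makes this a linear order. By (3) and submodularity, the classes satisfy (T1).

Fix a class $W$, and call a multiset $Y$ over $W$ *full* if $W\subseteq Z(Y)$. If $Y$ is not full, then every type in $W$ has a positive marginal at $Y$. If $Y$ is full, then $F(X)\le F(X+Y)=F(Y)$ for all $X$ over $W$. So all full multisets have the same value $c$, the maximum of $F$ over $W$. Put $c=\infty$ if there are none.

Split $W$ into $U=\{a\in W:\tau_a<c\}$ and $W\setminus U$. Place the latter above the former, and discard empty parts. Every multiset over $W$ that meets $W\setminus U$ has value $c$. Thus (T1) is preserved, and $W\setminus U$ is a cardinality tier.

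It remains to study $U$. For $a\in U$ and $X$ over $U$, we have
$$0<\tau_a<c,\qquad F(X)\le c,\qquad F(X)<c\ \Longrightarrow\ F(a\mid X)>0.\tag{4}$$
Within $U$, Lemma 1 therefore reads
$$F(Y+b)<c\ \text{ and }\ F(b\mid Y)<F(b\mid a)\quad\Longrightarrow\quad\tau_a=\tau_b\ \text{ and }\ F(Y+a)=F(Y+b).\tag{5}$$

### A.2. Types with Equal Singleton Times

**LEMMA 3.** *If $a,b\in U$ and $F(a+b)<\min\{c,\tau_a+\tau_b\}$, then $F(2a),F(2b)\le F(a+b)$.*

*Proof:* Release the sequence $a,a,b,b$ at time $0$. Two mixed pairs give $T=F(a+b)$. By (4), any three orders take longer than $T$, so each vehicle serves two.

If the vehicle serving the first order also served a $b$, an interval solution would use two batches, taking $\tau_a+\tau_b>T$. So one vehicle serves $2a$ and the other serves $2b$. ■

**LEMMA 4.** *If $\tau$ is constant on $V\subseteq U$, then $F$ depends only on cardinality over $V$.*

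*Proof:* Let $a,b\in V$. If $F(2b)<F(a+b)$, then (5) with $Y=\{b\}$ gives a contradiction. Conversely, $F(2b)\le F(a+b)$. This is immediate if $F(a+b)=\min\{c,2\tau_b\}$, and follows from Lemma 3 otherwise.

Thus $F(2a)=F(a+b)=F(2b)$. So $F(b\mid a)$ has a common value $d$ for all $a,b\in V$, including $a=b$.

Now suppose $F(Y+b)<F(Y+a)$ for some $Y$ over $V$. Then $Y\ne\varnothing$ and $F(Y+b)<c$. Moreover, $F(b\mid Y)<F(a\mid Y)\le d=F(b\mid a)$, which contradicts (5). Hence replacing one type by another never changes $F$. ■

### A.3. Types with Unequal Singleton Times

**LEMMA 5.** *If $\tau$ is not constant on $U$, then $F(X)=\min\{c,\tau(X)\}$ for all $X$ over $U$.*

*Proof:* We first show that
$$\tau_a\ne\tau_b\quad\Longrightarrow\quad F(a+b)=\min\{c,\tau_a+\tau_b\}.\tag{6}$$
Suppose this fails, with $\tau_a<\tau_b$. Lemma 3 gives $F(2b)\le F(a+b)<c$. By (5), $F(b\mid b)\ge F(b\mid a)$. Then $F(2b)\ge\tau_b+F(b\mid a)>F(a+b)$, a contradiction.

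Next, suppose $X$ is minimal with $F(X)<\min\{c,\tau(X)\}$, and fix $a\in X$. Minimality gives $F(X-a)=\tau(X-a)$, so $F(a\mid X-a)<\tau_a$. For any $b\in U$ with $\tau_b\ne\tau_a$, (5) gives
$$F(a\mid b)\le F(a\mid X-a)<\tau_a .$$
Hence $F(a+b)=c$ by (6). Fix such a $b$, which exists by hypothesis. In particular, $c$ is finite.

Since $F(X)<c$, every type in $X$ has singleton time $\tau_a$. Put $g(k)=F(ka)$. Lemma 4 gives $g(|X|)=F(X)<\min\{c,|X|\tau_a\}$.

Whenever $k\ge1$ and $g(k)<c$, (5) gives $g(k)-g(k-1)\ge F(a\mid b)=c-\tau_b>0$. So there is a largest $K$ with $g(K)<c$, and $K\ge|X|\ge2$. Concavity and $g(|X|)<|X|\tau_a$ give
$$g(K)<\tau_a+g(K-1),\qquad\text{while}\qquad g(K+1)=c.\tag{7}$$

*Case $\tau_b\le g(K)$.* Release $a$, $b$, and then $K-1$ copies of $a$, all at time $0$. Giving each type its own vehicle yields $T=g(K)<c$. No vehicle can serve both types by time $T$. In an interval solution the first $a$ is thus separated from the other copies, and their vehicle needs at least $\tau_a+g(K-1)>T$.

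*Case $\tau_b>g(K)$.* Put $\rho=\tau_a+g(K)-\tau_b$. Then $0<\rho<\tau_a$, because $g(K)<\tau_b<c\le g(K)+\tau_a$. Release one $a$ at time $0$. At time $\rho$, release $a$, $b$, and then $K-1$ copies of $a$.

One vehicle can serve the first $a$ and then the other $K$ copies together, while the second vehicle serves $b$. This gives $T=\tau_a+g(K)=\rho+\tau_b$.

In an interval solution, Lemma 2 puts all $K+1$ copies of $a$ on one vehicle, and $b$ on the other. The former must start before $\rho$, since $\rho+c>T$. So the first order is a singleton, and then the second order is too. This vehicle needs at least $2\tau_a+g(K-1)>T$, by (7).

Both cases are contradictory, so no such $X$ exists. ■

**LEMMA 6.** *If $\tau$ is not constant on $U$, then every type $x$ in a lower tier has $\tau_x=0$.*

*Proof:* Suppose $\tau_x>0$, and take $a,b\in U$ with $\tau_a<\tau_b$. By (T1) and submodularity,
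$$F(2a)=F(2a+x)\le2F(a+x)-\tau_x=2\tau_a-\tau_x .$$
Lemma 5 then gives $F(2a)=c$, so $\tau_a<\tau_b<c<2\tau_a$. Put $\rho=2\tau_a-\tau_b\in(0,\tau_a)$, and release the sequence $a,a,b,x$ at times $0,\rho,\rho,\tau_a$.

One vehicle can serve the first $a$, and then the second $a$ together with $x$. The other serves $b$. This gives $T=2\tau_a=\rho+\tau_b$.

In an interval solution, Lemma 2 puts $a,a,x$ on one vehicle, and $b$ on the other. Batching the two copies of $a$ ends no earlier than $\rho+c>T$. Otherwise all three orders are singletons, taking $2\tau_a+\tau_x>T$. ■

By Lemmas 4–6, every tier is a cardinality tier, except possibly one capped tier below which all types have $\tau_x=0$. Such types have zero marginals everywhere, so they can be merged into the capped tier. That tier is then the lowest, and $F$ is tiered. ■

## Appendix B: Proof of Theorem 2

### B.1. Sufficiency

Families 1 and 2 are covered by Proposition 2. In family 2, $f(S)=\min\{f(N),\tau(S)\}$.

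For family 3, let $\bar f$ extend the displayed formula to $S=N$. Submodularity gives $f\le\bar f$. An optimal solution for $f$ either has a single batch, and is already an interval solution, or is also feasible for $\bar f$. It therefore suffices to convert a solution for $\bar f$ with makespan $T$.

*One vehicle.* We use the standard earliest-release argument, as in the FIFO analysis of Erazo and Toriello (2025). Let the batches $B_1,\dots,B_h$ depart at $s_1<\dots<s_h$. Let $B'_j$ contain the orders released in $(s_{j-1},s_j]$, with $s_0=-\infty$.

For each $j$, we have $\bigcup_{l\ge j}B'_l\subseteq\bigcup_{l\ge j}B_l$. Since $\bar f$ is a fixed setup plus a positive modular function,
$$\sum_{l\ge j}\bar f(B'_l)\le\sum_{l\ge j}\bar f(B_l)\le T-s_j .$$
Dispatching the non-empty $B'_j$ back to back, ending at $T$, is therefore feasible.

*Two or more vehicles.* Let vehicle $v$ dispatch the batch $B\ni b$ at time $s$. Then $s\le T-(n-1)(\sigma+w)$. Remove from their batches all orders that precede $b$ in the sequence, and all orders that $v$ dispatches before $B$. These are released by $s$. Give them to another vehicle as singletons, ahead of its other dispatches.

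On each vehicle other than $v$, run the dispatches back to back, ending at $T$. Such a vehicle works for at most $(n-1)(\sigma+w)$, so it starts no earlier than $s$. Its original batches depart no earlier than before. The schedule is therefore feasible.

The orders before $b$ are now singletons. The other batches partition $[b,n]$, and $B$ departs first among them. Refill these batches with consecutive orders, in order of departure and starting with $B$, preserving cardinalities. Order $b$ stays in $B$, so durations are unchanged. Release times are respected as in Proposition 2. ■

### B.2. Necessity: Pair Savings Are Constant

Interval-solvability passes to subsets of $N$. Given an instance on a subset, put the omitted orders first with release time $0$, and add $f(N)$ to the other release times. The optimum increases by at most $f(N)$. Deleting the omitted orders from an optimal interval solution and shifting time back gives an optimal interval solution for the subset.

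Lemma 1 and strict monotonicity thus give, for distinct $a,b\notin Y$,
$$f(b\mid Y)<f(b\mid a)\quad\Longrightarrow\quad\tau_a=\tau_b\ \text{ and }\ f(Y+a)=f(Y+b).\tag{8}$$
For distinct $a,b$, let $\sigma(a,b)=\tau_a+\tau_b-f(a+b)\ge0$. Let $\sigma$ be the largest of these savings. Taking $Y=\{y\}$ in (8) gives
$$\sigma(b,y)>\sigma(a,b)\quad\Longrightarrow\quad\tau_a=\tau_b\ \text{ and }\ \sigma(a,y)=\sigma(b,y).$$
Consequently, "$a=b$ or $\sigma(a,b)<\sigma$" is an equivalence relation with at least two classes, and $\tau$ is constant on each class.

Suppose some class $C$ has at least two members, so that $\sigma>0$. For distinct $a,b\in C$, any $y\notin C$, and any fourth order $u$,
$$f(y\mid a+b)\le f(a+y)+f(b+y)-\tau_y-f(a+b)=\tau_y-2\sigma+\sigma(a,b)<\tau_y-\sigma\le f(y\mid u).$$
By (8),
$$\tau_u=\tau_y,\qquad f(a+b+u)=f(a+b+y).\tag{9}$$

*Case 1: two orders $y,u$ lie outside $C$.* Release $a,b,y,u$ at time $0$, with two vehicles. Each pair with exactly one member in $C$ has value $T=\tau_a+\tau_y-\sigma$, so $z^*\le T$. Any three orders take longer than $T$, and so does such a pair served separately.

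An interval solution with makespan at most $T$ must therefore assign $a,b$ to one vehicle and $y,u$ to the other. But $f(a+b)+f(y+u)>2T$, a contradiction.

*Case 2: $C=N\setminus\{y\}$.* By (9), $\tau$ is constant on $N$. Also by (9), replacing any member of a triple in $C$ by $y$ preserves its value, so all triples have a common value $q$. Pairs containing $y$ have a common value $d$, and pairs in $C$ have larger values.

Take distinct $a,b,u,v\in C$ and one vehicle. Release $a,b,y$ at time $0$ and $u,v$ at time $d$. Dispatching $\{b,y\}$ and then $\{a,u,v\}$ gives makespan $d+q$.

In an interval solution, the batches meeting $\{u,v\}$ form a suffix $R$ of the sequence. The makespan is at least

- $d+f(R)$ if $|R|\ge4$;
- $f(a+b)+q$ if $|R|=3$;
- $q+f(u+v)$ if $|R|=2$.

All three bounds exceed $d+q$, a contradiction.

Hence every pair has saving $\sigma$. Put $w_a=\tau_a-\sigma$, so that $f(a\mid b)=w_a>0$ for all $b\ne a$.

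### B.3. Necessity: The Remaining Parameters

Suppose $\tau$ is constant. If $f(Y+b)<f(Y+a)$ with $a,b\notin Y$, then $Y\ne\varnothing$ and $f(b\mid Y)<f(a\mid Y)\le w_a=f(b\mid a)$. This contradicts (8), so $f$ belongs to family 1.

Now suppose $\tau$ is not constant. Submodularity gives $f(S)\le\sigma+\sum_{a\in S}w_a$ for non-empty $S$, with equality when $|S|\le2$. If the inequality is strict for some $S\ne N$, take a minimal such $S$. Then $f(b\mid S\setminus\{b\})<w_b=f(b\mid a)$ for all $b\in S$ and $a\notin S$. By (8), $\tau$ is constant, a contradiction. So equality holds for all non-empty $S\ne N$.

If $\sigma=0$, we have family 2. Assume $\sigma>0$, and sort the weights as $w_{(1)}\le\dots\le w_{(n)}$. Each of the following tests uses two vehicles. It exhibits a solution with makespan $T$ and shows that no interval solution matches it.

*Step 1: if $a,a'$ are distinct and $w_a,w_{a'}<w_b$, then $\tau_b>f(a+a')$.* Otherwise, release $a,b,a'$ at time $0$. The batches $\{a,a'\}$ and $\{b\}$ give $T=f(a+a')$. In an interval solution, some vehicle serves two orders. If one of them is $b$, it works longer than $T$. If not, it serves $a$ and $a'$ separately and needs $T+\sigma$.

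*Step 2: $w_{(2)}=w_{(n-1)}$.* Otherwise, let $a,a'$ be the two lightest orders, $\ell$ the heaviest, and $b$ the second heaviest. By Step 1, $\rho=\tau_\ell+f(a+a')-\tau_b$ lies in $(0,\tau_\ell)$. Release $\ell$ at time $0$ and $a,b,a'$ at time $\rho$. Serving $\ell$ and then $\{a,a'\}$ on one vehicle, and $b$ on the other, gives $T=\rho+\tau_b$.

In an interval solution, Lemma 2 puts $\ell,a,a'$ on one vehicle, and $b$ on the other. The batch $\{\ell,a\}$ would end after $\rho+\tau_\ell\ge T$. Three singletons need $T+\sigma$.

Write $w$ for the common value $w_{(2)}=\dots=w_{(n-1)}$.

*Step 3: $w_{(1)}=w$.* Otherwise, let $x$ be the lightest order, let $\ell$ be a heaviest order, and take three further orders $a_1,a_2,a_3$ of weight $w$. Put $\rho=\tau_\ell-w+w_x\in(0,\tau_\ell)$. Release the sequence $\ell,x,a_1,a_2,a_3$ at times $0,\rho,\rho,\rho,\tau_\ell$. Serving $\ell$ and then $\{x,a_3\}$ on one vehicle, and $\{a_1,a_2\}$ on the other, gives
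$$T=\tau_\ell+\sigma+w+w_x=\rho+\sigma+2w .$$

Any three of these orders take longer than $T-\rho$. So $\ell$ must depart alone before $\rho$, and each vehicle must then serve exactly two orders. The vehicle serving $\ell$ has at most $\sigma+w+w_x$ time left. It must serve $x$ and one more order in a single batch, which in an interval solution is $\{x,a_1\}$.

The other vehicle serves $a_2$ and $a_3$. Together they end no earlier than $\tau_\ell+\sigma+2w>T$. Separately they end no earlier than $\rho+2\sigma+2w>T$.

Thus one order $b$ has $w_b>w$, and all others have weight $w$. Put $t=\sigma+w$.

*Step 4: $\tau_b\ge(n-1)t$.* Otherwise, choose $k$ with $(k-1)t\le\tau_b<kt$, so that $2\le k\le n-1$. Put $T=\max\{\tau_b,kt-\sigma\}$ and $\rho=T-\tau_b\in[0,t)$. We use $b$ and $k$ other orders.

- If $\rho=0$, release $a,b,a'$ at time $0$, and put $j=k-2$.
- If $\rho>0$, then $k\ge3$ by Step 1. Release $\ell$ at time $0$ and $a,b,a'$ at time $\rho$, and put $j=k-3$.

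In both cases, release the remaining $j$ orders at times $T-jt,\dots,T-t$. Makespan $T$ is achievable: one vehicle serves $b$, and the other serves $\ell$ if present, then $\{a,a'\}$, then the last $j$ orders individually.

In an interval solution, Lemma 2 leaves $b$ alone on its vehicle. Working backward from $T$, the last $j$ orders must be singletons that fill $[T-jt,T]$ on the other vehicle. That vehicle must complete its earlier orders by $T-jt$.

If $\rho=0$, this deadline is less than $2t$, but $a$ and $a'$ must be served separately. If $\rho>0$, the deadline is $3t-\sigma$. Three singletons need $3t$, while the batches $\{\ell,a\}$ and $\{a'\}$ end no earlier than $\rho+3t-\sigma$. Every possibility misses the deadline.

Hence $f$ belongs to family 3. ■

## Appendix C: Proof of Theorem 3

Write $\delta=\delta_m$.

### C.1. Upper Bound

The batches meeting $[i,n]$ depart no earlier than $r_i$, and their durations sum to at least $f([i,n])$. Hence $LB\le z^*$.

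Put $\theta_0=0$ and $\theta_k=\delta\,LB+m\theta_{k-1}$, so that $\theta_m=LB\ge r_n$. At time $\theta_k$, vehicle $k$ dispatches the orders released in $(\theta_{k-1},\theta_k]$. Vehicle 1 also takes those released at time $0$.

If the batch of vehicle $k$ is non-empty and begins with order $i$, its duration is at most
$$f([i,n])\le m(LB-r_i)\le m(LB-\theta_{k-1}).$$
The vehicle returns by $\theta_k+m(LB-\theta_{k-1})=(m+\delta)LB$. Computing $LB$ takes $n$ evaluations of $f$.

### C.2. Lower Bound

Fix a positive integer $K$. Create families $(k,j)$ for $1\le k\le m$ and $0\le j<K$, and let $f(S)$ count the families that $S$ meets.

At each time $t\in\{0,\dots,K-1\}$, release $R=m(m+1)K$ successive *rounds*. A round released at $t$ consists of $m(K-t)$ consecutive orders, one from each family $(k,j)$ with $j\ge t$. Vehicle $k$ can dispatch the whole family $(k,j)$ at time $j$, so $z^*\le K$.

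Take an optimal interval solution, with makespan $z$. By C.1, $z\le(m+1)K$. Every batch lasts at least one time unit, so there are at most $R$ batches, and they cut the sequence in at most $R-1$ places. For each $t$, some round $A_t$ released at $t$ therefore lies within a single batch.

Suppose $\Delta:=z+1-mK<\delta K$. Put $t_0=0$. As long as $t_{k-1}<K$, let $B_k$ be the batch containing $A_{t_{k-1}}$, and let $t_k-1$ be the latest release time in $B_k$. The $t_k$ increase strictly, so these batches are distinct.

Batch $B_k$ departs no earlier than $t_k-1$ and lasts at least $m(K-t_{k-1})$. Thus
$$t_k-mt_{k-1}\le\Delta.\tag{10}$$
By induction, $t_k<\delta K(1+m+\dots+m^{k-1})\le K$ for $1\le k\le m$. Hence $B_1,\dots,B_{m+1}$ all exist.

Two of these batches, $B_i$ and $B_j$ with $i<j$, use the same vehicle. Both depart no earlier than $t_i-1$, and $B_j$ lasts at least $m(K-t_{j-1})\ge K-t_m$. So the $i$-th inequality in (10) strengthens to
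$$t_i-mt_{i-1}+(K-t_m)\le\Delta .$$
Multiply the $k$-th inequality by $m^{m-k}$ and sum over $k=1,\dots,m$, using the strengthened form for $k=i$. The sum telescopes, and
$$K\le t_m+m^{m-i}(K-t_m)\le\Delta/\delta<K,$$
a contradiction.

Therefore $z^{\rm int}\ge(m+\delta)K-1$, and $z^{\rm int}/z^*\ge m+\delta-1/K$. Letting $K\to\infty$ completes the proof. ■
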